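\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\K}{\mathcal K}
\DeclareMathOperator{\rank}{rank}

\title{Iterated Activations and a Short Proof of Universal Approximation\\ in Diagonal plus Low-Rank Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Diagonal plus Low-Rank (DLoR) network uses only weight matrices of the form $\alpha I+UV^T$. Chen, Li, Kim and Lavaei proved that such networks, with width $n+m+2$ and rank-one updates, are dense in $C(\K,\R^m)$ for compact $\K\subset\R^n$ and general non-affine activations. Their proof factors the weights of a dense network supplied by the Kidger--Lyons theorem, which in turn needs a long separate construction for polynomial activations. We give a direct proof of about one page, whose only input beyond calculus is the Weierstrass theorem. A diagonal change of coordinates confines the nonlinearity to one neuron, and identity layers make that neuron iterate the activation. No matrix is factored, and one construction serves all activations. The proof works at width $n+m+1$ and requires differentiability at only one point. We also give a short proof of the companion formula for the least number of DLoR factors of a matrix, treating singular and invertible matrices together.
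\end{abstract}

\section{Introduction}\label{sec:intro}

Low-rank weights are a standard way to reduce the cost of large neural networks \citep{hu}. Used alone, they limit what a network can express, because inputs that differ by a kernel vector of the first weight matrix receive the same output. \citet{chen} showed that adding a scalar multiple of the identity to each weight removes this limitation. Their main result, the Deep DLoR Universal Approximation Theorem (UAT, their Theorem~3), states that the resulting networks of width $n+m+2$ are dense in $C(\K,\R^m)$ for every fixed update rank $r\ge1$.

The known route to this theorem starts with a dense narrow network from \citet{kidger}. It then factors every weight into DLoR matrices and inserts a nearly linear activation between consecutive factors. Most of the work lies in the first step. The hypotheses admit polynomial activations, for which shallow networks are not universal, and Kidger and Lyons handle these by building circuits for squares, products and reciprocals. Does the theorem need either the circuits or the factorization?

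We show that it needs neither. Our network accumulates, one term at a time, a sum
\begin{equation}\label{eq:sum}
F(x)=\sum_{j=1}^{p} w_j\,\sigma^{\circ k_j}(a_j^Tx+b_j),
\qquad w_j\in\R^m,\quad a_j\in\R^n,\quad b_j\in\R,\quad k_j\ge1,
\end{equation}
where $\sigma$ is a normalized activation and $\sigma^{\circ k}$ is its $k$-th iterate. Every step of this computation already has weight matrix equal to the identity plus a matrix of rank at most one. The paper makes three contributions:
\begin{itemize}
\item \textbf{Linearization by Conjugation:} Conjugating a whole network by one diagonal matrix preserves the DLoR form and, in a limit, switches off all activations outside one coordinate. No layers are added (Section~\ref{sec:framework}).
\item \textbf{One Construction for All Activations:} Running iterates in the remaining coordinate proves the Deep DLoR UAT, at a smaller width and under a weaker hypothesis (Section~\ref{sec:uat}).
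\item \textbf{The Exact Factor Count without Cases:} Choosing a vector outside two hyperplanes gives the optimal DLoR factorization of any square matrix (Section~\ref{sec:cost}). This part is not used for the UAT.
\end{itemize}

\section{Related Work}\label{sec:related}

\paragraph{Deep Narrow Networks.}
Width $n+m$ suffices for dense ReLU networks \citep{hanin}, and bounded width suffices for non-affine $C^2$ activations \citep{gripenberg}. \citet{kidger} obtain width $n+m+1$ for non-polynomial activations with a point of continuous nonzero derivative. For non-affine polynomials they obtain $n+m+2$, or $n+m+1$ if there is a nondegenerate critical point. We borrow two of their ideas. One is the register layout, with $n$ neurons for the input, $m$ for the output and one for computation (their Proposition~4.2). The other is that a rescaled activation approximates the identity (their Lemma~4.1).

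\paragraph{Ridge Functions and Composed Activations.}
\citet{leshno} proved shallow universality for non-polynomial activations by smoothing the activation and differentiating in the weights; see also \citet{pinkus}. When both width and depth are unrestricted, any non-affine continuous activation suffices \citep{gorban}. \citet[Theorem~3.1]{constantinescu} prove this by observing that compositions of a polynomial activation have unbounded degree. Our Lemma~\ref{lem:iterates} is their observation combined with the smoothing argument, and we do not claim it as new. What we add is that these compositions fit into the single computation neuron of the register layout, which makes the polynomial construction of Kidger and Lyons unnecessary. Width-one compositions are also used by \citet{shin}, to build step functions for $L^p$ approximation.

\paragraph{Structured Weights and Matrix Factorizations.}
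\citet{liu} factor dense weights and linearize between the factors to obtain triangular, Toeplitz and Hankel networks. \citet{chen} note that this method covers DLoR matrices. They also observe that the register weights are scalar matrices plus corrections of rank at most two, each of which they split into two factors. The inner steps of our network are of this elementary kind. For invertible $A$, the factorization into $\rank(A-I)$ maps that each fix a hyperplane is classical \citep{dieudonne}, as is the method of enlarging the fixed space one vector at a time. \citet[Theorem~A]{chen} cover singular matrices by a second case in the inductive step. In Section~\ref{sec:cost} we change only that step.

\section{Networks with One Active Coordinate}\label{sec:framework}

This section fixes the model and states the two lemmas behind the UAT. Appendix~\ref{app:framework} proves them. Juxtaposition of maps denotes composition, and scalar functions act on vectors coordinatewise.

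\begin{definition}[DLoR Network]\label{def:dlor}
A DLoR matrix of update rank at most $r$ is a matrix $M=\alpha I_N+R$ with $\alpha\in\R$ and $\rank R\le r$. A DLoR stage is a map $z\mapsto Mz+b$ with such a matrix. For $N\ge\max(n,m)$, a DLoR network of width $N$ and depth $L$ with activation $\rho$ is a map
\[
P\,A_L\,\rho\,A_{L-1}\cdots\rho\,A_1\,J:\ \R^n\to\R^m,
\]
where the $A_l$ are DLoR stages, $Jx=(x,0)\in\R^N$, and $P$ keeps the first $m$ coordinates.
\end{definition}

This is the deep model of \citet{chen}. In particular, $J$ and $P$ are fixed, and the first and last stages obey the rank constraint.

\begin{assumption}\label{ass}
The activation $\rho:\R\to\R$ is continuous, is not affine, and has a nonzero derivative at some point $c$.
\end{assumption}

\citet{chen} assume in addition that $\rho$ is continuously differentiable near $c$. Define
\[
\sigma(t)=\frac{\rho(c+t)-\rho(c)}{\rho'(c)},
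\qquad
\sigma_h(t)=\frac{\sigma(ht)}{h}\quad(h>0).
\]
Then $\sigma=\sigma_1$ is continuous and non-affine, with $\sigma(0)=0$ and $\sigma'(0)=1$.

\begin{remark}[Absorbing Scalars and Shifts]\label{rem:absorb}
Composing a DLoR stage on either side with a map $z\mapsto\lambda z+v$, where $\lambda\in\R$, gives a DLoR stage with the same rank bound. Hence any $\sigma_h$ may stand in place of any occurrence of $\rho$ in Definition~\ref{def:dlor}. The result is still a DLoR network with activation $\rho$ and the same width, depth and rank bound.
\end{remark}

\subsection{Diagonal Conjugation: Isolating One Neuron}

Let $S(z)=(z_1,\dots,z_{N-1},\sigma(z_N))$ be the map that activates only the last coordinate.

\begin{lemma}[One Active Coordinate]\label{lem:conj}
Let Assumption~\ref{ass} hold, let $N>\max(n,m)$, and let $A_1,\dots,A_L$ be DLoR stages of update rank at most $r$. Then $P A_L S A_{L-1}\cdots S A_1 J$ is a limit, uniformly on compact sets, of DLoR networks with activation $\rho$, width $N$, depth $L$ and update rank at most $r$.
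\end{lemma}

The reason is that conjugation by $\operatorname{diag}(h,\dots,h,1)$ turns $\sigma$ into $S$ as $h\to0$, while conjugation by any invertible matrix fixes $\alpha I$ and preserves $\rank R$.

\subsection{Iteration: Gaining Degree from Depth}

When a stage is the identity, the next $S$ applies $\sigma$ once more to the last coordinate. All iterates of $\sigma$ are therefore available without extra width.

\begin{lemma}[Density of Iterates]\label{lem:iterates}
Let $\sigma:\R\to\R$ be continuous and non-affine, and let $\K\subset\R^n$ be compact. The functions $x\mapsto\sigma^{\circ k}(a^Tx+b)$, with $k\ge1$, $a\in\R^n$ and $b\in\R$, span a dense subspace of $C(\K,\R)$.
\end{lemma}

\section{Universal Approximation by Direct Construction}\label{sec:uat}

\begin{theorem}[Deep DLoR UAT]\label{thm:uat}
Let Assumption~\ref{ass} hold and let $\K\subset\R^n$ be compact. For every $N\ge n+m+1$ and every $1\le r\le N$, the DLoR networks of width $N$, update rank at most $r$ and arbitrary depth are uniformly dense in $C(\K,\R^m)$.
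\end{theorem}

The case $N=n+m+2$ contains Theorem~3 of \citet{chen}. The proof, in Appendix~\ref{app:uat}, computes the sum~\eqref{eq:sum}. For each term, one stage loads $a_j^Tx+b_j$ into the active coordinate, $k_j-1$ stages do nothing, and one stage adds the result to the output.

\begin{remark}[What the Proof Removes]\label{rem:compare}
The earlier proof, with its cited results unfolded, has five parts:
\begin{enumerate}
\item shallow universality for non-polynomial activations;
\item the register layout and a limit that linearizes the registers;
\item a separate universality theorem for the activation $t^2$, built from circuits for products and reciprocals and a nested rewriting of polynomials \citep[Lemmas~4.3--4.5 and Proposition~4.6]{kidger};
\item a simulation of $t^2$ by second differences, after splitting layers so that each has one squaring neuron \citep[Proposition~4.11]{kidger};
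\item a factorization of every weight, and a further limit that linearizes between the factors.
\end{enumerate}
Gaussian elimination can shorten part~5, but it leaves parts~3 and~4 untouched. Our proof keeps the arguments of parts~1 and~2 and gives them in full. Parts~3 and~4 are replaced by the inequality $\deg\sigma^{\circ k}\ge2^k$ for non-affine polynomials. Part~5 is replaced by the identity $D(\alpha I+R)D^{-1}=\alpha I+DRD^{-1}$.
\end{remark}

\begin{remark}[Width for Dense Networks]
Theorem~\ref{thm:uat} also gives width $n+m+1$ for unconstrained networks with any non-affine polynomial activation. For $\rho(t)=t+t^3$, for example, \citet{kidger} give $n+m+2$, and this is still the bound listed for polynomials by \citet[Table~1]{yang}.
\end{remark}

\section{The Exact Number of DLoR Factors}\label{sec:cost}

Factorization remains useful when a given dense layer is to be converted. Following \citet{chen}, put $\kappa(W)=\min_{\gamma\ne0}\rank(W-\gamma I)$. Their factor count (Theorem~A there) follows from one step, which makes no use of invertibility. Appendix~\ref{app:cost} contains the proofs for this section.

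\begin{lemma}[Fixing One More Vector]\label{lem:peel}
Every square matrix $A\ne I$ is a product $TB$ with $\rank(T-I)\le1$ and $\rank(B-I)<\rank(A-I)$.
\end{lemma}

\begin{theorem}[Exact Factor Count]\label{thm:count}
Let $W\in\R^{N\times N}$ and $1\le r\le N$.
\begin{enumerate}
\item[(a)] If $\gamma\ne0$ and $k=\rank(W-\gamma I)\ge1$, then $W=\gamma(I+R_q)\cdots(I+R_1)$ with $q=\lceil k/r\rceil$, $\rank R_j\le r$ and $\sum_j\rank R_j=k$.
\item[(b)] The least $L\ge1$ such that $W$ is a product of $L$ DLoR matrices of update rank at most $r$ is $1$ if $\rank W\le r$, and $\max\{1,\lceil\kappa(W)/r\rceil\}$ otherwise.
\end{enumerate}
\end{theorem}

Their multiplicative depth and transfer theorems (Theorems~2 and~5 there) follow, with no generic choice of basis and no perturbation to invertible weights.

\begin{corollary}[Conversion of Dense Networks]\label{cor:transfer}
Let Assumption~\ref{ass} hold, let $1\le r\le N$, and put $q=\lceil N/r\rceil$.
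\begin{enumerate}
\item[(a)] Every $W\in\R^{N\times N}$ is a product $M_q\cdots M_1$ with $\rank(M_l-I)\le r$. For every $b\in\R^N$, as $h\to0$, we have $\rho(M_q\sigma_hM_{q-1}\cdots\sigma_hM_1x+b)\to\rho(Wx+b)$ uniformly on compact sets.
\item[(b)] Consider a dense network with activation $\rho$, an affine readout, $H$ affine stages in total and all dimensions at most $N$. It is a limit, uniformly on compact sets, of DLoR networks of width $N$, depth $Hq$ and update rank at most $r$.
\end{enumerate}
\end{corollary}

\section{Conclusion}

Deep DLoR networks are universal because rank-one stages can accumulate iterates of the activation, and because a diagonal rescaling protects the stored values without changing the form of the weights. The exact factor count is a separate and elementary fact of linear algebra. We have not revisited the depth lower bounds for nonlinear networks or the Sobolev rates of \citet{chen}. Like their UAT, Theorem~\ref{thm:uat} gives no bound on depth in terms of accuracy.

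\appendix

\section{Proofs for Section~\ref{sec:framework}}\label{app:framework}

\paragraph{Notation and Limits.}
We write $f_h\to f$ for uniform convergence on compact sets as $h\to0$. Two elementary facts are used.
\begin{enumerate}
\item[(L1)] $\sigma_h\to\mathrm{id}$. Indeed, given $\epsilon>0$, there is $\delta>0$ with $|\sigma(u)-u|\le\epsilon|u|$ for $|u|\le\delta$. Hence $|\sigma_h(t)-t|\le\epsilon|t|$ for $|t|\le\delta/h$.
\item[(L2)] If $f_h\to f$ and $g_h\to g$, where $f,g$ are continuous maps between Euclidean spaces, then $f_hg_h\to fg$. Indeed, for compact $\K$ and small $h$, the sets $g_h(\K)$ and $g(\K)$ lie in one closed ball, on which $f_h$ converges uniformly and $f$ is uniformly continuous.
\end{enumerate}

\subsection{Proof of Lemma~\ref{lem:conj}}

\begin{proof}
Put $D=\operatorname{diag}(h,\dots,h,1)$ and $S_h=D^{-1}\sigma D$, so that
\[
S_h(z)=\bigl(\sigma_h(z_1),\dots,\sigma_h(z_{N-1}),\sigma(z_N)\bigr).
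\]
By (L1), $S_h\to S$. By (L2), $F_h:=PA_LS_hA_{L-1}\cdots S_hA_1J$ converges to the map in the lemma.

It remains to see that $F_h$ is a DLoR network. If $A_l$ has matrix $\alpha_lI+R_l$, then $\widetilde A_l=DA_lD^{-1}$ has matrix $\alpha_lI+DR_lD^{-1}$, so it is a DLoR stage of update rank at most $r$. Regrouping gives
\[
F_h=(PD^{-1})\,\widetilde A_L\,\sigma\,\widetilde A_{L-1}\cdots\sigma\,\widetilde A_1\,(DJ).
\]
Since $n,m<N$, we have $DJ=hJ$ and $PD^{-1}=h^{-1}P$. By Remark~\ref{rem:absorb}, the scalars $h$ and $h^{-1}$ can be absorbed into the first and last stages, and $F_h$ is a DLoR network with activation $\rho$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:iterates}}

\begin{proof}
Let $V$ be the closed span in $C(\K,\R)$. By the Weierstrass theorem, polynomials are dense in $C(\K,\R)$. It therefore suffices to show that $V$ contains each monomial $x^\nu$. Let $d=|\nu|$.

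Some iterate $g=\sigma^{\circ k}$ is not a polynomial of degree at most $d$: either $\sigma$ is not a polynomial, or $\deg\sigma^{\circ k}\ge2^k$ for all $k$. Now $g$ is a pointwise limit of mollifications $g*\varphi$ with $\varphi\in C_c^\infty(\R)$, and the polynomials of degree at most $d$ are closed under pointwise limits. So some smooth $G=g*\varphi$ is not such a polynomial, and we can fix $b$ with $G^{(d)}(b)\ne0$.

For each $a\in\R^n$, the function
\[
x\mapsto G(a^Tx+b)=\int g(a^Tx+b-t)\,\varphi(t)\,dt
\]
lies in $V$, because the Riemann sums converge uniformly on $\K$. Its partial derivatives in $a$ of every order also lie in $V$, because the difference quotients converge uniformly on $\K$. In particular, $V$ contains
\[
\partial_a^\nu\,G(a^Tx+b)\big|_{a=0}=G^{(d)}(b)\,x^\nu.\qedhere
\]
\end{proof}

\section{Proofs for Section~\ref{sec:uat}}\label{app:uat}

\subsection{Proof of Theorem~\ref{thm:uat}}

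\begin{proof}
By Lemma~\ref{lem:iterates}, applied to each output coordinate, the sums $F$ in \eqref{eq:sum} are dense in $C(\K,\R^m)$. By Lemma~\ref{lem:conj}, it suffices to write such a sum exactly as $PA_LS\cdots SA_1J$ with stages of update rank at most one.

Name the coordinates of the state $z\in\R^N$ as
\[
x=(z_1,\dots,z_n),\qquad y=(z_{n+1},\dots,z_{n+m}),\qquad s=z_N.
\]
These groups are disjoint because $N\ge n+m+1$. Initially $x$ is the input and $y=0$. Between consecutive stages, $S$ replaces $s$ by $\sigma(s)$ and changes nothing else. We describe stages as assignments, which leave all other coordinates fixed. For $j=1,\dots,p$, use the $k_j+1$ stages
\[
s\leftarrow a_j^Tx+b_j,\qquad
\underbrace{s\leftarrow s,\ \dots,\ s\leftarrow s}_{k_j-1\text{ times}},\qquad
y\leftarrow y+s\,w_j.
\]
The map $S$ acts $k_j$ times between the first and the last of these. The last one therefore adds $w_j\sigma^{\circ k_j}(a_j^Tx+b_j)$ to $y$, and after all $p$ blocks $y=F(x)$.

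Finish with the stages $z_i\leftarrow z_{n+i}$ for $i=1,\dots,m$, in this order. Before the $i$-th copy, only coordinates with index below $i$ have been overwritten, so $z_{n+i}$ is intact. Thus $P$ returns the value of $F$ at the input.

Each stage has the form $z\mapsto z+\ell(z)u$ with a fixed vector $u$ and an affine scalar function $\ell$. Its matrix is therefore $I+uv^T$ for some $v$.
\end{proof}

\section{Proofs for Section~\ref{sec:cost}}\label{app:cost}

\subsection{Proof of Lemma~\ref{lem:peel}}

\begin{proof}
Choose a linear hyperplane $H\supseteq\ker(A-I)$, and then a linear hyperplane $H'\supseteq AH$. A vector space is not the union of two proper subspaces, so there is a vector $x\notin H\cup H'$. Define linear maps $B$ and $T$ by
\[
B|_H=A|_H,\quad Bx=x,
\qquad\qquad
T|_{H'}=\mathrm{id},\quad Tx=Ax.
\]
Then $TB$ agrees with $A$ on $H$ and at $x$, so $TB=A$. The map $T$ fixes a hyperplane pointwise, and $B$ fixes $\ker(A-I)\oplus\R x$ pointwise. These give the two rank bounds.
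\end{proof}

\subsection{Proof of Theorem~\ref{thm:count}}

\begin{proof}
The identity $XY-\alpha\beta I=(X-\alpha I)Y+\alpha(Y-\beta I)$ gives
\begin{equation}\label{eq:sub}
\rank(XY-\alpha\beta I)\le\rank(X-\alpha I)+\rank(Y-\beta I).
\end{equation}

(a) Applying Lemma~\ref{lem:peel} at most $k$ times, and padding with identities if needed, writes $W/\gamma$ as a product of $k$ matrices $T$ with $\rank(T-I)\le1$. Group them into $q$ consecutive blocks of at most $r$ factors. By \eqref{eq:sub}, each block is $I+R_j$, with $\rank R_j$ at most the size of the block. Hence $\sum_j\rank R_j\le k$, and \eqref{eq:sub} also gives the reverse inequality.

(b) If $\rank W\le r$ or $\kappa(W)=0$, then $W$ is itself a DLoR matrix of update rank at most $r$. Otherwise (a), with a minimizing $\gamma$ absorbed into one factor, gives the upper bound. For the lower bound, let $W$ be a product of $L$ matrices $\alpha_lI+R_l$ with $\rank R_l\le r$. No $\alpha_l$ vanishes, since $\rank W>r$. So $\gamma=\prod_l\alpha_l\ne0$, and \eqref{eq:sub} gives $\kappa(W)\le\rank(W-\gamma I)\le Lr$.
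\end{proof}

\subsection{Proof of Corollary~\ref{cor:transfer}}

\begin{proof}
(a) If $W=I$, take all $M_l=I$. Otherwise use Theorem~\ref{thm:count}(a) with $\gamma=1$ and $k\le N$, and pad with identities. The limit follows from (L1) and (L2).

(b) Pad every weight with zeros to size $N\times N$, and every bias to length $N$. With the maps $J$ and $P$, the padded network computes the same function, since the added coordinates meet only zero columns or are discarded by $P$. Replace each weight $W$ by $M_q\sigma_h\cdots\sigma_hM_1$ as in (a). By Remark~\ref{rem:absorb}, the result is a DLoR network of depth $Hq$. By (L1) and (L2), it converges to the given network.
\end{proof}

\end{document}
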